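# Five Rates for Active Learning with Abstention

Claude

*Autonomous unpublished manuscript*

## Abstract

An active learner that may abstain, at a price slightly below that of a coin flip, can need exponentially fewer labels than a passive learner. Zhu and Nowak (2022a) proved this for regression classes with bounded pseudo dimension and disagreement coefficient, and obtained constant label complexity for finite classes. We determine when such savings occur, with no capacity assumption on the class. Apart from explicitly described boundary cases, the minimax label complexity under Chow's excess error has one of five rates:
$$O(1),\qquad \Theta(\log\log\tfrac1\varepsilon),\qquad \Theta(\log\tfrac1\varepsilon),\qquad \widetilde\Theta(\tfrac1\varepsilon),\qquad \infty .$$
Four combinatorial patterns decide which rate holds. The second rate is a *doubly* exponential saving, and it cannot occur under Massart noise. For every class, boundary cases included, we also locate the abstention price at which the label complexity becomes bounded, and the price at which it becomes polylogarithmic. One consequence is that zero excess error is attainable with finitely many labels under a constant level of misspecification.

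## 1 Introduction

Active learning saves labels by choosing which examples to query. Noise limits the saving. A single point whose label is almost a fair coin forces $\Omega(1/\varepsilon^2)$ queries for excess error $\varepsilon$ (Kääriäinen, 2006). Puchkin and Zhivotovskiy (2021) removed this obstacle by letting the classifier abstain at cost $\frac12-\gamma$ (Chow, 1970).

Zhu and Nowak (2022a) developed the idea for a class $\mathcal F$ of regression functions that contains the true conditional probability. They obtained $O(\log^3\frac1\varepsilon)$ labels when $\mathcal F$ has finite pseudo dimension and finite value function disagreement coefficient. They also asked whether the label complexity can be independent of $\varepsilon$, and showed that it can when $\mathcal F$ is finite.

These are sufficient conditions. They do not say which classes admit exponential savings, which admit constant label complexity, or what lies between. The theory for classes of classifiers does not answer these questions, for two reasons. First, the magnitude of a regression function at one point can reveal its sign at another. Second, abstaining on an ambiguous point beats the Bayes classifier, and this gain can pay for mistakes elsewhere. We give a classification that accounts for both effects.

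### 1.1 Problem setting

Labels are $\pm1$. We center regression functions at zero, so $\mathcal F$ is a nonempty set of functions $\mathcal X\to[-\frac12,\frac12]$, and $\mathbb P(y=+1\mid x)=\frac12+f^\star(x)$ for an unknown $f^\star\in\mathcal F$. The class may be nonparametric.

**Chow's excess error.** Fix $\gamma\in(0,\frac12)$. A classifier $h:\mathcal X\to\{+1,-1,\bot\}$ pays $1$ for a mistake and $\frac12-\gamma$ for the abstention $\bot$. Its excess over the Bayes error at $x$ is
$$\mathsf{exc}(h;x)=\begin{cases}|f^\star(x)|-\gamma,& h(x)=\bot,\\ 2|f^\star(x)|\cdot\mathbb 1\{h(x)f^\star(x)<0\},&\text{otherwise.}\end{cases}$$
This lies in $[-\gamma,1]$. For a marginal $D$, put $\mathsf{exc}(h)=\mathbb E_{x\sim D}\,\mathsf{exc}(h;x)$. We call a prediction *wrong* if $h(x)f^\star(x)<0$.

**Label complexity.** The learner knows a finitely supported marginal $D$. Each query names a point of the support and returns a fresh label, as in Price and Zhou (2023). Fix $\delta\in(0,\frac14]$. Let $\Lambda(\varepsilon)$ be the least $m$ with the following property: for every such $D$, some randomized learner makes at most $m$ queries and, for every $f^\star\in\mathcal F$, achieves $\mathsf{exc}\le\varepsilon$ with probability at least $1-\delta$.

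The support may be arbitrarily large. For classes of finite pseudo dimension, Section 4.2 transfers our rates to the protocol of Zhu and Nowak, where the marginal is arbitrary and unknown and each example is labeled at most once. Rates refer to $\varepsilon\to0$ with $\mathcal F,\gamma,\delta$ fixed.

### 1.2 Why can the savings be doubly exponential?

Let the marginal be uniform on $[0,1]$. Let $f^\star=-\gamma/2$ on $[0,t]$ and $f^\star=\frac12$ on $(t,1]$, with $t$ unknown. Locating $t$ within $\varepsilon$ takes about $\log\frac1\varepsilon$ labels.

Suppose we know only that $\ell\le t\le\frac32\ell$. Abstaining on $[0,\ell]$ gains $\gamma\ell/2$. Predicting $+1$ on the rest loses $\gamma(t-\ell)\le\gamma\ell/2$. So the excess error is at most zero. It is therefore enough to find the order of magnitude of $t$, or to learn that $t\le\varepsilon$. There are $O(\log\frac1\varepsilon)$ orders of magnitude, and binary search among them takes $O(\log\log\frac1\varepsilon)$ steps.

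We show that, boundary cases aside, this is the only rate between constant and logarithmic.

### 1.3 Contributions and paper organization

We define four patterns: ladders, chains, stars and cubes. A class is *regular* if the presence of each pattern does not hinge on values tending to the decision boundaries $0$ and $\pm\gamma$.

**Main theorem (informal).** *For a regular class, the label complexity is determined by the last pattern in this table that occurs in every size.*

| Pattern | none | ladder | chain | star | cube |
|---|---|---|---|---|---|
| $\Lambda(\varepsilon)$ | $O(1)$ | $\Theta(\log\log\frac1\varepsilon)$ | $\Theta(\log\frac1\varepsilon)$ | $\widetilde\Theta(\frac1\varepsilon)$ | $\infty$ |

Every class is regular for almost every choice of decision threshold and abstention price. The condition cannot simply be dropped (Proposition 1). Two central questions, however, can be answered without it.

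**Sharp thresholds (informal).** *Every class has a number $\gamma_{\rm const}$, defined by its ladders, such that $\Lambda$ is bounded for $\gamma>\gamma_{\rm const}$ and unbounded for $\gamma<\gamma_{\rm const}$. A number $\gamma_{\exp}$, defined by its stars, plays the same role for polylogarithmic $\Lambda$.*

Our results concern the number of labels only. We do not claim the oracle efficiency or the pointwise proper abstention achieved by Zhu and Nowak, and our constants are larger than theirs. In the doubly logarithmic bound the constant involves a Ramsey number.

**Paper organization.** Section 2 states the classification and the lower bounds. Section 3 presents the algorithms. Section 4 treats irregular classes, arbitrary marginals, standard excess error and misspecification. All proofs are in the appendix.

### 1.4 Additional related work

The closest classification is that of Hanneke and Yang (2015). They show that the star number of a class of classifiers decides whether exponential savings are possible without noise or with bounded noise. Our ladders, chains and stars are relatives of the eluder dimension (Russo and Van Roy, 2013), the threshold dimension and the star number. Foster et al. (2021) study real-valued versions of the eluder dimension and star number. Li et al. (2022) relate all three notions by Ramsey's theorem. Our patterns differ in recording where the values lie relative to $0$ and $\pm\gamma$.

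Bousquet and Zhivotovskiy (2021) obtained fast passive rates with abstention. Puchkin and Zhivotovskiy (2021) used negative excess error to stop an active learner early, an idea we use throughout. Nonparametric active learning with abstention is studied by Shekhar et al. (2021) and Zhu and Nowak (2022b). Ganju et al. (2025) relax realizability under standard excess error. We know of no earlier classification for regression classes under Chow's excess error, and no earlier $\log\log\frac1\varepsilon$ rate in this model.

Several of our tools are borrowed:

- Sampling from a disagreement region is due to Cohn et al. (1994). Our leave-one-out bound for that region follows arguments of Hanneke (2016) and Kane et al. (2017).
- Backtracking against noise comes from Feige et al. (1994) and Karp and Kleinberg (2007).
- The random guesses of Lemma 2 resemble the probabilistic representations of Beimel et al. (2013).
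- The partition in Section 4.2 follows Hanneke and Yang (2015).

## 2 Five rates

**Definition 1 (Patterns).** Let $a>0$ and $b\ge0$. An $(a,b)$-pattern of size $n$ consists of a sign $\sigma\in\{\pm1\}$, points $x_1,\dots,x_n$, and functions in $\mathcal F$ as follows.

- **Ladder:** $f_1,\dots,f_n$ with $\sigma f_i(x_i)<-b$, and $\sigma f_i(x_j)\ge a$ for all $j<i$.
- **Chain:** a ladder that also has $|f_i(x_j)|\ge a$ for all $j>i$.
- **Star:** a ladder in which all values $\sigma f_i(x_j)$, $j\ne i$, are at least $a$ and lie in one interval of length $1/n$.
- **Cube:** for every $S\subseteq[n]$, a function $f_S$ with $\sigma f_S(x_j)\ge a$ for $j\in S$ and $\sigma f_S(x_j)<-b$ for $j\notin S$.

Think of $a$ as close to $\gamma$. A ladder hides a change of sign behind points where abstention gains nothing. In a chain, the later points offer no gain either. In a star, the other points also reveal almost nothing about where the change is.

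**Definition 2 (Regularity).** The class contains a pattern *strongly* if, for some $\beta>0$, it has $(\gamma+\beta,\beta)$-patterns of that type in every size. It contains the pattern *weakly* if, for every $a\in(0,\gamma)$, it has $(a,0)$-patterns of that type in every size. It is *regular* if every pattern that it contains weakly is also contained strongly.

**Theorem 1.** *For every class $\mathcal F$, the following hold.*

| Pattern | If contained strongly | If not contained weakly |
|---|---|---|
| ladder | $\Lambda(\varepsilon)=\Omega(\log\log\frac1\varepsilon)$ | $\Lambda(0)<\infty$ |
| chain | $\Lambda(\varepsilon)=\Omega(\log\frac1\varepsilon)$ | $\Lambda(\varepsilon)=O(\log\log\frac1\varepsilon)$ |
| star | $\Lambda(\varepsilon)=\Omega(\frac1\varepsilon)$ | $\Lambda(\varepsilon)=O(\log\frac1\varepsilon)$ |
| cube | $\Lambda(\varepsilon)=\infty$ for small $\varepsilon$ | $\Lambda(\varepsilon)=O(\frac1\varepsilon\log^3\frac1\varepsilon)$ |

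*In particular, every regular class has exactly one of the five rates of Section 1.3.*

The upper bounds are Theorems 3–6. The lower bounds follow from a finite statement.

**Theorem 2.** *Let $\beta>0$, $b\ge 0$ and $n\ge2$. Suppose $\mathcal F$ has the indicated pattern of size $n$.*

1. *A $(\gamma+\beta,\beta)$-ladder gives $\Lambda(\varepsilon)\ge\log_2(n/2)$ for $\varepsilon<(\beta/2)^{n+1}$.*
2. *A $(\gamma+\beta,b)$-chain gives $\Lambda(\varepsilon)\ge\log_2(\beta n/4)$ for $\varepsilon\le2b/n$.*
3. *A $(\gamma+\beta,b)$-star gives $\Lambda(\varepsilon)\ge3n/8-2/\beta$ for $\varepsilon\le2b/n$.*
4. *A $(\gamma+\beta,\beta)$-cube gives $\Lambda(\varepsilon)\ge\beta^4n/2-1$ for $\varepsilon\le\beta^2/2$.*

**Examples.** All five rates occur for simple classes on $[0,1]$. Consider first the nondecreasing functions with values in $[-v,\frac12]$.

- If $v=0$, there are no ladders of size two, and $\Lambda=0$.
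- If $0<v<\gamma$, step functions give ladders. In a chain with $a>v$, each point would have to lie to the left of all the others. So the rate is $\log\log\frac1\varepsilon$.
- If $v>\gamma$, step functions give chains, and monotonicity excludes stars. The rate is $\log\frac1\varepsilon$.

Unimodal functions contain stars but no cube of size three, so their rate is $\widetilde\Theta(\frac1\varepsilon)$. The class of all functions contains cubes.

Definitions 1 and 2 make sense for any real-valued class. Passing to $\mathcal F-c$ corresponds to moving the decision threshold by $c$.

**Proposition 1.**

1. *For every $\mathcal F$, the pairs $(c,\gamma)$ for which $\mathcal F-c$ is not regular lie on at most eight Lipschitz curves. In particular they have measure zero.*
2. *For every $q\in(0,1)$ there is an irregular class with $\Lambda(\varepsilon)=\Theta(\varepsilon^{-q})$.*

The next statement relates our patterns to the conditions of Zhu and Nowak (2022a).

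**Proposition 2.** *A class with finite eluder dimension at scale $\gamma/2$ does not contain ladders weakly. A class with finite value function disagreement coefficient at scale $\gamma/2$ does not contain stars weakly.*

Neither converse holds. The class of all nonnegative functions on an infinite domain has both measures infinite, and it needs no labels.

## 3 Algorithms

If a pattern is not contained weakly, then for some integer $n\ge2/\gamma$ there is no $(\gamma-\frac1n,0)$-pattern of that type and size $n$. Throughout this section $n\ge 2/\gamma$, and we put $\alpha=\frac1{5n}$. We identify $\mathcal X$ with the support of $D$.

**Hard sets.** Let $E=\{x:|f^\star(x)|\ge\gamma-\alpha\}$ be the set of *easy* points. A set $B$ is *$\omega$-hard* if $D(B\cap E)\le\omega D(B)$. Abstaining on any set $B$ contributes
$$\sum_{x\in B}D(x)\big(|f^\star(x)|-\gamma\big)\le-\alpha D(B)+D(B\cap E)\tag{1}$$
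to the excess error. This is at most $-\frac\alpha2D(B)$ when $B$ is $\frac\alpha2$-hard.

**Probes.** A *probe* at $x$ uses repeated labels to form an estimate $v$ of $f^\star(x)$. It is *accurate* if $|v-f^\star(x)|\le\alpha$. By Hoeffding's inequality, $O(n^2\log\frac2p)$ labels give accuracy with probability $1-p$.

For a collection $S$ of probes and a tolerance $b\ge0$, define
$$V(S)=\{f\in\mathcal F:|f(x)-v|\le\alpha\text{ for all }(x,v)\in S\},$$
$$U(S)=\{x:\ f(x)>b\text{ and }f'(x)<-b\text{ for some }f,f'\in V(S)\}.$$
For $x\notin U(S)$, the *vote* $s_S(x)$ is $-1$ if some $f\in V(S)$ has $f(x)<-b$, and $+1$ otherwise. If all probes are accurate, then $f^\star\in V(S)$, and so $s_S(x)f^\star(x)\ge-b$ outside $U(S)$.

### 3.1 Constant label complexity

**Algorithm 1.** Use $b=0$. Set $m=\lceil40n^2/\delta\rceil$ and $S=\emptyset$. For $t=1,\dots,m$:

1. Let $U_t=U(S)$. Let $h_t$ abstain on $U_t$ and follow $s_S$ elsewhere.
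2. If $D(U_t)\le\varepsilon$, return $h_t$.
3. Draw $x_t\sim D(\cdot\mid U_t)$, probe it with failure probability $\delta/(2m)$, and add the probe to $S$.

If the loop finishes, return $h_\tau$ for a uniformly random $\tau\in[m]$.

The uncertain region need not shrink. However, each easy point drawn from it extends a ladder. So in most rounds the region is hard, and abstaining on all of it costs nothing.

**Theorem 3.** *Suppose there is no $(\gamma-\frac1n,0)$-ladder of size $n$. Then for every $\varepsilon\ge0$, Algorithm 1 achieves excess error at most $\varepsilon$ with probability at least $1-\delta$, using $O(n^4\delta^{-1}\log\frac n\delta)$ labels.*

### 3.2 Exponential savings

Without stars, a constant number of random probes determines the sign on most easy points. Repeating this $\log\frac1\varepsilon$ times with a union bound would cost an extra factor of $\log\log\frac1\varepsilon$. We avoid that factor by keeping a counter at each point, which decays unless its vote is confirmed.

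**Algorithm 2.** Set $p=\delta/100$, $k=\lceil360n^3/p^2\rceil$, $T=\lceil7\ln\frac1\varepsilon\rceil$ and $M_0\equiv0$. For $t=1,\dots,T$:

1. Draw $k$ points independently from $w_t(x)\propto D(x)2^{-|M_{t-1}(x)|}$. Probe each with failure probability $p/k$. Let $U_t$ and $s_t$ be the uncertain region and the votes given by these $k$ probes alone.
2. Outside $U_t$, set $M_t=M_{t-1}+s_t$. On $U_t$, move the counter one step toward zero, leaving zero unchanged.
3. Let $R_t=\{x:|M_t(x)|\le|M_{t-1}(x)|\}$. Call the round *stalled* if $w_t(R_t)\ge\frac16$.

If fewer than $T/8$ rounds stall, predict the sign of $M_T$ and abstain where $M_T=0$.

Otherwise choose a stalled round $\tau$ uniformly. Choose an integer $\ell\ge0$ with probability proportional to $2^{-\ell}D(B_\ell)$, where $B_\ell=R_\tau\cap\{|M_{\tau-1}|\le\ell\}$. Abstain on $B_\ell$. Elsewhere predict the sign of $M_{\tau-1}$, using $s_\tau$ where that counter is zero.

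**Theorem 4.** *Let $0\le b\le\gamma/2$ and $0<\varepsilon\le\frac12$. Suppose there is no $(\gamma-\frac1n,b)$-star of size $n$. Then Algorithm 2 achieves excess error at most $\varepsilon+2b$ with probability at least $1-\delta$, using $O(n^5\delta^{-2}\log\frac n\delta\cdot\log\frac1\varepsilon)$ labels.*

### 3.3 Doubly exponential savings

A general class has no order along which to search. The key step is a test that jumps directly to a scale $r$, at a cost independent of $r$.

**Proposition 3.** *Suppose there is no $(\gamma-\frac1n,0)$-chain of size $n$. For all $r>0$ and $p\in(0,1)$ there is a procedure $\mathsf{Test}(r)$ whose number of labels is bounded in terms of $n$ and $p$ alone. It returns a set $G$ and one of two outcomes:*

- ***gain**, in which case $D(G)\ge4r/\alpha$;*
- ***fit**, together with a function $h:\mathcal X\setminus G\to\{\pm1\}$.*

*With probability at least $1-p$, the set $G$ is $\frac\alpha4$-hard and, if the outcome is fit, $h$ is wrong on mass at most $r$.*

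Take the least $H\ge1$ with $K=2^H\ge1+\log_2\frac1\varepsilon$. For $0<j<K$, *scale $j$* means $\mathsf{Test}(2^{-j})$. By convention, scale $0$ returns fit with $G=\emptyset$ and any $h$, and scale $K$ returns gain with $G=\emptyset$.

A *match* is a fit $(G,h)$ at a scale $j$ together with a gain $G'$ at a scale $j'\le j+1$. The classifier of a match abstains on $G\cup G'$ and follows $h$ elsewhere. The gain on $G'$ then pays for the errors of $h$.

The outcomes are random and need not be monotone in the scale, so we search for a match with backtracking.

**Algorithm 3.** Set $L=\lceil\log_2(48/\delta)\rceil$ and $p=\delta/(12L)$. Start at the root $[0,K]$ of the tree of dyadic intervals. Repeat $4H$ times:

1. At the current interval $[l,u]$, run $L$ tests at each of $l$, $u$ and, if $u-l\ge2$, the midpoint.
2. If these results contain a match, record one and stay.
3. Otherwise the results at each scale are unanimous. If $l$ says fit and $u$ says gain, move to the half whose left end says fit and whose right end says gain. If not, move to the parent.

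Return the classifier of a uniformly random recorded match, or any classifier if there is none.

**Theorem 5.** *Suppose there is no $(\gamma-\frac1n,0)$-chain of size $n$. Then Algorithm 3 achieves excess error at most $\varepsilon$ with probability at least $1-\delta$, using $O_{n,\delta}(\log\log\frac1\varepsilon)$ labels.*

### 3.4 Nearly linear label complexity

**Theorem 6.** *If there is no $(\gamma-\frac1n,0)$-cube of size $n$, then $\Lambda(\varepsilon)=O_{n,\delta}(\frac1\varepsilon\log^3\frac1\varepsilon)$.*

Thus a regular class never has a rate such as $\varepsilon^{-1/2}$ or $\varepsilon^{-2}$, however large its covering numbers are.

## 4 Extensions

### 4.1 Sharp thresholds for every class

Let $\mathfrak s(a,b)$ be the supremum of the sizes of $(a,b)$-stars. With $\sup\emptyset=0$, define
$$\gamma_{\rm const}=\sup\{a>0:\mathcal F\text{ has }(a,0)\text{-ladders of every size}\},$$
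$$\gamma_{\exp}=\inf\{a>0:\mathfrak s(a,b)\le\mathrm{polylog}(1/b)\text{ as }b\to0\}.$$

**Theorem 7.** *Let $\mathcal F$ be any class.*

1. *If $\gamma>\gamma_{\rm const}$, then $\Lambda(0)<\infty$. If $\gamma<\gamma_{\rm const}$, then $\Lambda(\varepsilon)\to\infty$.*
2. *If $\gamma>\gamma_{\exp}$, then $\Lambda(\varepsilon)\le\mathrm{polylog}(\frac1\varepsilon)$. If $\gamma<\gamma_{\exp}$, no such bound holds.*

Part 1 settles the constant label complexity question for every class and every price except possibly one.

### 4.2 Arbitrary and unknown marginals

In the *stream protocol*, the learner sees unlimited i.i.d. unlabeled examples from an arbitrary unknown marginal, and may request one label for each. We make the usual measurability assumptions.

**Proposition 4.** *If $\mathcal F$ has finite pseudo dimension, then Theorems 1 and 7 hold in the stream protocol, with $\sup_{\varepsilon>0}\Lambda(\varepsilon)$ in place of $\Lambda(0)$.*

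### 4.3 Standard excess error

**Corollary 1.** *Suppose $|f(x)|\ge\tau>0$ for all $f\in\mathcal F$ and all $x$ (Massart noise). Then the label complexity under standard excess error is $O(1)$, $\Theta(\log\frac1\varepsilon)$, $\widetilde\Theta(\frac1\varepsilon)$ or eventually infinite.*

### 4.4 Model misspecification

Let $\mathcal F_\kappa$ consist of all functions into $[-\frac12,\frac12]$ that are within uniform distance $\kappa$ of a member of $\mathcal F$. The guarantee of Zhu and Nowak (2022a) for $f^\star\in\mathcal F_\kappa$ requires $\kappa\le\varepsilon$. Since Theorem 1 assumes no capacity bound, it applies to $\mathcal F_\kappa$ directly.

**Corollary 2.** *Let $\mathcal F$ be totally bounded in the uniform norm. If $\kappa<\gamma/2$, then $\mathcal F_\kappa$ has $\Lambda(0)<\infty$. If $\kappa>\gamma/2$ and some $f\in\mathcal F$ equals $\gamma/2$ on an infinite set, then $\mathcal F_\kappa$ has $\Lambda(\varepsilon)=\infty$ for small $\varepsilon$.*

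This covers finite-dimensional linear classes with bounded features and weights. The number of labels that we obtain is polynomial in a packing number of $\mathcal F$.

## A Proofs of results in Section 2

**Proof of Theorem 1.** The upper bounds are Theorems 3–6, with $b=0$. For the lower bounds, apply Theorem 2 with $n=\Theta(\log\frac1\varepsilon)$ in part 1, with $b=\beta$ and $n=\lfloor2\beta/\varepsilon\rfloor$ in parts 2 and 3, and with $n\to\infty$ in part 4. ∎

**Proof of Theorem 2.** By symmetry take $\sigma=+1$. The points of a pattern are distinct, and $\beta,b<\frac12$. Call a classifier *good* for a target if its excess error is at most $\varepsilon$.

Once its random seed is fixed, a learner with $m$ queries has at most $2^m$ possible outputs. So for every prior on targets, a successful learner satisfies
$$\tfrac34\le2^m\max_h\mathbb P(h\text{ is good}).\tag{2}$$

*Part 1.* Let $\lambda=\beta/2$ and $D(x_j)\propto\lambda^j$. Then $D(x_j)\ge\lambda^j$ and $\sum_{j'>j}D(x_{j'})\le\beta D(x_j)$.

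Given $h$, let $j$ be the first index with $h(x_j)\ne+1$, or $n+1$ if there is none. Consider a target $f_i$ with $i\ne j$, and put $l=\min(i,j)$. Points before $x_l$ contribute zero. The point $x_l$ contributes at least $\beta D(x_l)$. Later points contribute at least $-\gamma\beta D(x_l)$ in total. Hence $\mathsf{exc}(h)\ge\lambda^{n+1}>\varepsilon$.

So each $h$ is good for at most one $f_i$. Apply (2) with the uniform prior.

*Part 2.* Let $D$ be uniform, and let $h$ be good for $f_i$. Only $x_i$ can contribute negatively. Therefore $h(x_i)\ne+1$, since otherwise $\mathsf{exc}(h)>2b/n$.

If $h\ne+1$ at $k$ points before $x_i$, then $k\beta-\gamma\le n\varepsilon\le1$, so $k\le2/\beta$. Thus $i$ is among the first $3/\beta$ indices at which $h\ne+1$. Each $h$ is good for at most $3/\beta$ targets, and (2) gives the claim.

*Part 3.* A star is a chain, so the same count applies. Let $\nu$ be one of its off-diagonal values. Run the learner with labels of bias $\nu$ at every point, and couple this run with the run under $f_i$.

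At a query other than $x_i$, the two labels differ with probability at most $1/n$. For uniform $i$, the reference run queries $x_i$ with probability at most $m/n$. Its output is good for $f_i$ with probability at most $3/(\beta n)$. Hence $\frac34\le(2m+3/\beta)/n$.

*Part 4.* Let $D$ be uniform. Omit each index from $S$ independently with probability $\beta/2$, and take the target $f_S$. According as $h(x_j)$ is $+1$, $-1$ or $\bot$, the excess at $x_j$ is at least
$$2\beta\,\mathbb 1\{j\notin S\},\qquad2\beta\,\mathbb 1\{j\in S\},\qquad\beta\,\mathbb 1\{j\in S\}-\tfrac12\mathbb 1\{j\notin S\}.$$
Each of these has mean at least $\beta^2$ and range at most $1$. By Hoeffding's inequality, a fixed $h$ is good with probability at most $e^{-n\beta^4/2}$. Apply (2). ∎

**Proof of Proposition 1.** *Part 1.* A pattern that is contained weakly is contained weakly with one fixed sign. Fix a pattern and the sign $+1$; the other sign is symmetric.

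Suppose $\mathcal F-(c-s)$ contains the pattern weakly at price parameter $\gamma+t$, where $t>s>0$. Take $a=\gamma+(s+t)/2$. Every $(a,0)$-pattern of $\mathcal F-(c-s)$ is then a $(\gamma+\beta,\beta)$-pattern of $\mathcal F-c$, with $\beta=\min\{s,(t-s)/2\}$.

So no two pairs at which this pattern is weak but not strong can differ by a vector in the open cone $\{(-s,t):t>s>0\}$. Such a set lies on a Lipschitz graph. There are four patterns and two signs.

*Part 2.* Let $u=1/q-1$ and $\mathcal X=\{1,2,\dots\}$. Let $f_i(i)=-i^{-u}/2$, and let $f_i=\frac12$ elsewhere.

The first $n$ points form a $(\frac12,n^{-u}/4)$-star. Theorem 2(3), with $n=\lfloor(2\varepsilon)^{-q}\rfloor$, gives the lower bound.

For the upper bound, let $I=\{i:D(i)i^{-u}>\varepsilon\}$. Since $\sum_{i\in I}i^u<1/\varepsilon$, we have $|I|=O(\varepsilon^{-q})$. Query each point of $I$ a total of $\lceil\log_2\frac1\delta\rceil$ times. Predict $-1$ exactly where a negative label appeared. If the target index is in $I$, it is found with probability at least $1-\delta$. Otherwise the excess error is at most $\varepsilon$.

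By Theorem 1, a class with this rate is irregular. ∎

**Proof of Proposition 2.** The eluder dimension at scale $\gamma/2$ is at least $n$ if there are $f_0,f_1,\dots,f_n\in\mathcal F$ and points $x_i$ with
$$|f_i(x_i)-f_0(x_i)|>\gamma/2\quad\text{and}\quad\sum_{j<i}(f_i(x_j)-f_0(x_j))^2\le\gamma^2/4\qquad(1\le i\le n).$$
By Ramsey's theorem, a long enough $(\frac34\gamma,0)$-ladder has a subladder of size $n+1$ whose values $f_i(x_j)$, $j<i$, are within $\gamma/(2\sqrt n)$ of one another. Take $f_0=f_{n+1}$.

The disagreement coefficient is at least
$$\frac{a^2}{\zeta^2}\,D\big(x:\exists f\in\mathcal F,\ |f(x)-f_0(x)|>a,\ \|f-f_0\|_{L_2(D)}\le\zeta\big)$$
for all $D$, $f_0\in\mathcal F$, $a>\gamma/2$ and $\zeta>0$. Given a $(\frac34\gamma,0)$-star of size $n\ge2$, take $f_0=f_n$, $a=\frac34\gamma$, $\zeta^2=3/n$, and $D$ uniform on $x_1,\dots,x_{n-1}$. The probability equals one, so the coefficient is at least $3\gamma^2n/16$. ∎

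## B Proofs of results in Section 3

Call $x$ *firm* for $f$ if $|f(x)|\ge\gamma-3\alpha$. Note that $\gamma-3\alpha\ge\gamma-\frac1n>0$. A probe $(x,v)$ is *flagged* if $|v|\ge\gamma-2\alpha$. We use two facts about an accurate probe:

- If $x$ is easy, the probe is flagged.
- If the probe is flagged, then $x$ is firm for $f^\star$, and $v$ has the sign of $f^\star(x)$.

**Proof of Theorem 3.** Let $A_t$ be the event that $x_t$ is drawn and all earlier probes are accurate. Fix a sign $\sigma$. Consider the rounds $t$ in which $A_t$ holds and $\sigma f^\star(x_t)\ge\gamma-\alpha$.

In such a round $x_t\in U_t$, so some $f_t$ consistent with the earlier probes has $\sigma f_t(x_t)<0$. This function is within $2\alpha$ of $f^\star$ at earlier probed points. Hence $\sigma f_t(x_s)\ge\gamma-3\alpha$ for every earlier such round $s$. These rounds form a ladder, so there are fewer than $n$ for each sign. Taking expectations,
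$$\sum_{t=1}^m\mathbb E\big[\mathbb 1_{A_t}D(E\mid U_t)\big]\le2n.$$
By Markov's inequality, the probability that $A_\tau$ holds and $U_\tau$ is not $\frac\alpha2$-hard is at most $4n/(\alpha m)\le\delta/2$. Some probe is inaccurate with probability at most $\delta/2$.

Outside these two events the output makes no wrong prediction. Its abstention region either has mass at most $\varepsilon$ or is $\frac\alpha2$-hard, and in the second case (1) applies. The label count is that of $m$ probes. ∎

**Proof of Theorem 4.** Call round $t$ *good* if its probes are accurate and $w_t(U_t\cap E)\le p\alpha/12$. By Lemma 1 below, each round is good with probability at least $1-2p$, given the past.

*Wrong counters are rare.* Put $Z_0=0$. Let $Z_t=\max(Z_{t-1}-1,0)$ after a good round, and $Z_t=Z_{t-1}+1$ otherwise. For every $x$ with $|f^\star(x)|>b$,
$$-\operatorname{sign}(f^\star(x))\,M_t(x)\le Z_t.$$
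Indeed, a good round moves a counter of the wrong sign toward zero, and it creates no such counter. Any round changes a counter by at most one.

The variable $Y_t=2^{Z_t}-1$ satisfies $\mathbb EY_t\le(\frac12+4p)\mathbb EY_{t-1}+2p$. By induction $\mathbb P(Z_t>0)\le\mathbb EY_t\le8p$. Call round $t$ *clean* if it is good and $Z_{t-1}=0$. Each round is unclean with probability at most $10p$.

*Few stalled rounds.* Let $W_t=\sum_xD(x)2^{-|M_t(x)|}$. Weights halve outside $R_t$ and at most double on it. So
$$W_t\le\big(\tfrac12+\tfrac32w_t(R_t)\big)W_{t-1}.$$
If fewer than $T/8$ rounds stall, then
$$D(M_T=0)\le W_T\le2^{T/8}(3/4)^{7T/8}\le0.85^T\le\varepsilon.$$
When $Z_T=0$, wrong predictions occur only where $|f^\star|\le b$. The excess error is then at most $\varepsilon+2b$.

*Many stalled rounds.* The expected number of unclean rounds is at most $10pT$. So this case occurs with $\tau$ unclean with probability at most $80p$. Suppose $\tau$ is clean.

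At a point of $R_\tau\setminus U_\tau$, the vote and the old counter have opposite signs. This forces $|f^\star|\le b$, so the point is not easy. Therefore $w_\tau(E\mid R_\tau)\le6\cdot p\alpha/12=p\alpha/2$. Since $\sum_{\ell\ge j}2^{-\ell}=2\cdot2^{-j}$,
$$\mathbb E_\ell\,D(E\mid B_\ell)=w_\tau(E\mid R_\tau)\le p\alpha/2.$$
Thus $B_\ell$ is $\frac\alpha2$-hard except with probability $p$.

A point outside $B_\ell$ with counter zero lies outside $R_\tau\supseteq U_\tau$, so its vote is defined. Wrong predictions again occur only where $|f^\star|\le b$. By (1), the excess error is at most $2b$.

The total failure probability is at most $89p<\delta$. The label count is that of $Tk$ probes. ∎

**Proof of Theorem 5.** Call a test *faulty* if the final guarantee of Proposition 3 fails.

Consider a match of two nonfaulty tests. The set $G\cup G'$ is $\frac\alpha2$-hard. By (1), the excess error is at most $2^{-j}-\frac\alpha2D(G')$. If $j'<K$, then $D(G')\ge2^{1-j}/\alpha$, so this is at most zero. If $j'=K$, then $j=K-1$, so it is at most $\varepsilon$.

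The walk is well defined. The ends of the root always say fit and gain, and at an interval of length one these two outcomes form a match.

For each scale, call its more probable outcome *typical*, breaking ties arbitrarily. Call an interval *valid* if fit is typical at its left end and gain is typical at its right end. Call a step *misleading* if, at some tested scale, none of the $L$ outcomes is typical. Given the past, a step is misleading with probability at most $3\cdot2^{-L}$. Let $Q$ be the number of misleading steps.

A step that is not misleading can move down only into a valid interval, and can move up only out of an invalid one. Charge each misleading upward move to itself. Charge any other upward move to the latest downward move into the interval it leaves; that downward move was misleading. No step is charged twice, so there are at most $Q$ upward moves. There are then at most $H+Q$ downward moves.

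Hence at least $3H-2Q$ steps record a match. By Markov's inequality, $\mathbb P(Q>H/2)\le24\cdot2^{-L}\le\delta/2$. Otherwise at least $2H$ matches are recorded.

The expected number of steps with a faulty test is at most $12HLp$. So the probability that at least $2H$ matches are recorded and the chosen one uses a faulty test is at most $6Lp=\delta/2$. The algorithm runs at most $12HL$ tests, and $H=O(\log\log\frac1\varepsilon)$. ∎

**Proof of Proposition 3.** Let $\omega=\alpha/8$, and let $\rho$ be the constant of Lemma 2. Start with $G=\emptyset$. While $D(G)<4r/\alpha$, apply Lemma 3 to $Y=\mathcal X\setminus G$. If it returns a set, add that set to $G$. If it returns a function, stop and report fit. If the loop ends, report gain.

Each added set has mass at least $\rho\omega r/5$. So there are at most $J=\lceil20/(\alpha\omega\rho)\rceil+1$ calls. Give each call failure probability $p/J$. A disjoint union of $2\omega$-hard sets is $2\omega$-hard, and $2\omega=\alpha/4$. ∎

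**Proof of Theorem 6.** We use the compression theorem for partial concept classes (Alon et al., 2021). For a class of partial binary functions with VC dimension $d<\infty$, there is a reconstruction map from labeled sequences to total functions with the following property. Every sample of size at most $m$ that is labeled by a member of the class, and lies in that member's domain, is labeled correctly by the reconstruction from some sequence of $O_d(\log m)$ of its elements.

*A list built without labels.* For each sign $\sigma$, associate with $f$ the partial function that is $1$ where $\sigma f\ge\gamma-3\alpha$ and $0$ where $\sigma f<0$. The resulting class has VC dimension below $n$.

Draw $m$ points from $D$, and let $k=O_n(\log m)$ be the compression size. List the reconstructions from all sequences of at most $k$ of these points, with all labelings. There are at most $(2m+1)^k$.

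A reconstruction from a fixed sequence of indices with their true labels is independent of the other sample points. So, except with probability $(m+1)^k(1-\varepsilon)^{m-k}$, the list has a member $g_\sigma$ that contradicts the partial function of $f^\star$ on mass at most $\varepsilon$. Some $m=O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ makes this probability at most $\delta/4$.

From each pair $(g,g')$ in the lists for $\sigma=+1$ and $\sigma=-1$, form a candidate. It predicts $+1$ where $g=1$, predicts $-1$ where $g=0$ and $g'=1$, and abstains elsewhere. Let $h^\circ$ be the candidate formed from $(g_{+1},g_{-1})$. Outside a set of mass $2\varepsilon$, it is never wrong and it predicts the sign of $f^\star$ at every firm point.

*Filtering.* Probe $m'=O(\varepsilon^{-1}\log^2\frac1\varepsilon)$ fresh points from $D$, with total failure probability $\delta/4$. This takes $O(\varepsilon^{-1}\log^3\frac1\varepsilon)$ labels. Keep the candidates that differ from the observed sign on at most $4\varepsilon m'$ flagged probes.

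By Chernoff and union bounds, outside a further event of probability $\delta/4$, the candidate $h^\circ$ is kept and every kept $h$ satisfies $D(E\cap\{h\ne\operatorname{sign}f^\star\})\le8\varepsilon$.

*Aggregation.* Fix a kept $h_0$ and let $G=\{h_0=\bot\}$. Repeat $J=1/\alpha$ times: add to $G$ the set $\{h\ne h_0\}$, for the kept $h$ that adds the most mass. Output the classifier that abstains on $G$ and follows $h_0$ elsewhere.

We have $D(G\cap E)\le8(J+1)\varepsilon$. The greedy rule gives $D(\{h^\circ\ne h_0\}\setminus G)\le D(G)/J=\alpha D(G)$. By (1), the excess error is at most
$$2\varepsilon+\alpha D(G)-\alpha D(G)+8(J+1)\varepsilon=O(n\varepsilon).$$
Rescaling $\varepsilon$ finishes the proof. ∎

### B.1 Supporting lemmas

**Lemma 1.** *Under the assumptions of Theorem 4, let $S$ consist of $k$ probes at i.i.d. points from any distribution $w$, with the parameters of Algorithm 2. With probability at least $1-2p$, all probes are accurate and $w(U(S)\cap E)\le p\alpha/12$.*

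**Proof.** Take $k+1$ independent probes, and let $S_{-i}$ omit the $i$-th. Call $i$ *exposed* if all probes in $S_{-i}$ are accurate and $x_i\in U(S_{-i})\cap E$. Divide the possible easy values into at most $6n$ intervals of length at most $\alpha$, each of one sign.

Consider the exposed indices whose values $f^\star(x_i)$ lie in one interval, of sign $\sigma$. Each has a function $f_i\in V(S_{-i})$ with $\sigma f_i(x_i)<-b$. At the other such points, $f_i$ is within $2\alpha$ of $f^\star$. So the off-diagonal values $\sigma f_i(x_j)$ are at least $\gamma-3\alpha$ and lie in an interval of length $5\alpha=1/n$. Any $n$ of these indices would form a forbidden star.

Thus at most $6n^2$ indices are exposed. By exchangeability,
$$\mathbb E\big[\mathbb 1\{S\text{ is accurate}\}\,w(U(S)\cap E)\big]\le\frac{6n^2}{k+1}\le\frac{p^2\alpha}{12}.$$
Apply Markov's inequality, and add the probability $p$ of an inaccurate probe. ∎

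For the last two lemmas, assume there is no $(\gamma-\frac1n,0)$-chain of size $n$, and put $\omega=\alpha/8$. Given $Y\subseteq\mathcal X$ and $r,\rho>0$, a *guess* is one of the following:

- A set $B\subseteq Y$ with $D(B)\ge\rho r$. It is *correct* for $f$ if at most an $\omega$ fraction of its mass is firm for $f$.
- A function $h:Y\to\{\pm1\}$. It is *correct* for $f$ if $D(x\in Y:h(x)f(x)<0)\le r$.

**Lemma 2.** *There is $\rho\in(0,1)$, depending only on $n$, with the following property. For all $D$, $Y$ and $r$, there is a distribution on guesses that, for every $f\in\mathcal F$, produces a correct guess with probability at least $\rho$.*

**Proof.** By Ramsey's theorem, choose $N$ so that every $4$-coloring of the triples of $[N]$ has a monochromatic subset of size $n+2$. Set
$$c=\omega/8,\qquad\pi=(c^N/2)^N,\qquad\rho=\pi/(2N^3).$$
There are finitely many guesses. Correctness depends only on the signs and firm points of $f$ in $Y$, so the game between guesses and functions is finite. By the minimax theorem, it suffices to find, for each finitely supported prior $\Pi$ on $\mathcal F$, one guess that is correct with probability at least $\rho$. Suppose there is none. We construct a chain.

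Write $B(f,f')=\{x\in Y:f(x)f'(x)<0\}$. Call $f$ and $f'$ *opposed* if $D(B(f,f'))\ge cr/2$.

*Step 1: every large subclass has many opposed pairs.* Let $\Pi(A)\ge c^N$, and write $\Pi_A=\Pi(\cdot\mid A)$. Every guess is correct with $\Pi_A$-probability below $\frac12$.

Let $Z$ be the set of $x\in Y$ that are firm with $\Pi_A$-probability below $\omega/2$. If $D(Z)\ge r/2$, then $Z$ is a guess, and by Markov's inequality it is correct with $\Pi_A$-probability at least $\frac12$. Hence $D(Z)<r/2$.

For $x\in Y\setminus Z$, choose $h(x)$ with $\Pi_A(h(x)f(x)>0)\ge\omega/4=2c$. Define $h$ arbitrarily on $Z$. With $\Pi_A$-probability at least $\frac12$, the guess $h$ is incorrect for $f$. For such $f$, the set $\{x\in Y\setminus Z:h(x)f(x)<0\}$ has mass at least $r/2$.

An independent $f'\sim\Pi_A$ has sign opposite to $f$ on an expected fraction at least $2c$ of this set. So that fraction is at least $c$ with probability at least $c$. We conclude that, under $\Pi_A$, at least half of $A$ is opposed to at least a $c$ fraction of $A$.

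*Step 2: many functions are pairwise opposed.* Draw $f_1,\dots,f_N$ independently from $\Pi$. Let $A_0=\mathcal F$, and let $A_i$ consist of the members of $A_{i-1}$ that are opposed to $f_i$.

Suppose $\Pi(A_{i-1})\ge c^{i-1}$. By Step 1, with probability at least $c^{i-1}/2$ we have both $f_i\in A_{i-1}$ and $\Pi(A_i)\ge c^i$. Hence all pairs are opposed with probability at least $\pi$.

*Step 3: the other functions can be made firm.* Fix $i<j$. Start from $B(f_i,f_j)$ and intersect it, one index at a time, with the firm set of each $f_k$, $k\ne i,j$.

The current set is independent of the next $f_k$. If its mass is at least $\rho r$, it is a guess. So, except with probability $\rho$, the intersection keeps more than an $\omega$ fraction of the mass. For an opposed pair the mass then stays at least $\omega^Ncr/2\ge\rho r$.

The total exceptional probability is at most $N^3\rho<\pi$. Therefore there exist $f_1,\dots,f_N$ and points $x_{ij}$, for all $i<j$, such that $f_i(x_{ij})f_j(x_{ij})<0$ and $x_{ij}$ is firm for every other $f_k$.

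*Step 4: extracting a chain.* Color each triple $i<k<j$ by the signs of $f_i(x_{ij})$ and $f_k(x_{ij})$. Relabel a monochromatic subset as $1,\dots,n+2$, keeping the order. Let $\sigma$ be the common sign of $f_k(x_{ij})$ for $i<k<j$.

Suppose the common sign of $f_i(x_{ij})$ is $-\sigma$. Put $z_i=x_{i,n+2}$ for $i\le n$. For $i,k\le n$ we have $\sigma f_i(z_i)<0$, and $\sigma f_k(z_i)\ge\gamma-3\alpha$ when $k>i$, and $|f_k(z_i)|\ge\gamma-3\alpha$ when $k<i$. This is a forbidden chain.

Otherwise $f_j(x_{ij})$ has sign $-\sigma$ whenever $j\ge i+2$. The pairs $(x_{1j},f_j)$, in the order $j=n+2,n+1,\dots,3$, then form a forbidden chain in the same way. ∎

**Lemma 3.** *Given $Y$, $r$ and $p$, a procedure whose number of labels is bounded in terms of $n$ and $p$ returns either a set $B\subseteq Y$ with $D(B)\ge\rho\omega r/5$, or a function $h:Y\to\{\pm1\}$. With probability at least $1-p$, a returned set is $2\omega$-hard and a returned function is wrong on mass at most $r$.*

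**Proof.** Put $r'=\omega r/5$. Draw $\lceil\rho^{-1}\ln\frac2p\rceil$ independent guesses from Lemma 2, applied to $(Y,r')$. One of them is correct for $f^\star$ except with probability $p/2$.

The *candidate sets* are the guessed sets, together with the disagreement sets $\{h\ne h'\}$ of guessed functions that have mass at least $4r'/\omega$. Each has mass at least $\rho r'$, and their number is bounded in terms of $n$ and $p$.

For each candidate $B$, probe $k$ independent points from $D(\cdot\mid B)$. By Hoeffding's inequality, we can choose $k$ and the probe lengths, depending only on $n$ and $p$, so that the following hold except with probability $p/2$:

- All probes are accurate.
- In each sample, the frequencies of firm points and of easy points are within $\omega/4$ of their probabilities.
- In each sample from a disagreement set, so are the frequencies with which its two functions are wrong.

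If some candidate has flagged frequency at most $3\omega/2$, return it. Its easy fraction is at most $7\omega/4$, so it is $2\omega$-hard. A correct guessed set has flagged frequency at most $5\omega/4$. So if no candidate is returned, the correct guess is a function $h^\circ$.

In that case, for each candidate disagreement set, discard one of its two functions that contradicts at least half of the flagged probes. A discarded function is wrong with frequency above $3\omega/4$ in that sample. The function $h^\circ$ is wrong on at most an $\omega/4$ fraction of any candidate disagreement set, hence with frequency at most $\omega/2$. So it survives.

Return any survivor $h$, or an arbitrary function if there is none. Since $h$ and $h^\circ$ both survive, $D(h\ne h^\circ)<4r'/\omega$. Thus $h$ is wrong on mass at most $5r'/\omega=r$. ∎

## C Proofs of results in Section 4

**Proof of Theorem 7.** *Part 1.* If $\gamma>\gamma_{\rm const}$, ladders are not contained weakly, and Theorem 3 applies. If $\gamma<\gamma_{\rm const}$, there are $(a,0)$-ladders of every size for some $a>\gamma$. Each is finite, so it is a $(\gamma+\beta,\beta)$-ladder for some $\beta>0$. By Theorem 2(1), for every $n$ we have $\Lambda(\varepsilon)\ge\log_2(n/2)$ once $\varepsilon$ is small enough.

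*Part 2.* If $\gamma>\gamma_{\exp}$, choose $a<\gamma$ with $\mathfrak s(a,b)\le\mathrm{polylog}(1/b)$. Apply Theorem 4 with accuracy $\varepsilon/2$, with $b=\varepsilon/4$, and with the least integer $n$ exceeding $\mathfrak s(a,b)$, $1/(\gamma-a)$ and $2/\gamma$.

Conversely, fix $a>\gamma$. Theorem 2(3) gives
$$\Lambda(b^2)\ge\tfrac38\min\{\mathfrak s(a,b),\lfloor1/b\rfloor\}-\frac2{a-\gamma}.$$
If $\Lambda$ is polylogarithmic, so is $\mathfrak s(a,\cdot)$. This holds for every $a>\gamma$, so $\gamma\ge\gamma_{\exp}$. ∎

**Proof of Proposition 4.** A learner who knows a finitely supported marginal can simulate the stream. So the lower bounds transfer.

For the upper bounds, fix $\varepsilon>0$ and one of our algorithms, with label bound $m$. Each probed point is drawn from a distribution whose density with respect to the marginal is at most a number $\Gamma$ that does not depend on the marginal. For Theorems 3, 4, 5 and 6 we may take $\Gamma=1/\varepsilon$, $2^T$, $5\cdot2^K/(\rho\omega)$ and $1$, respectively.

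Let $\zeta>0$. Finite pseudo dimension gives finite empirical $L_1$ covers and uniform convergence of $L_1$ distances (Haussler, 1992). So unlabeled data yield, with probability $1-\zeta$, a finite $\zeta$-cover of $\mathcal F$ in $L_1(D)$. Partition $\mathcal X$ into finitely many cells on which each member of the cover varies by at most $\zeta$.

Draw a further unlabeled sample, large enough that the empirical cell masses are within $\zeta$ of the true ones in total variation, with probability $1-\zeta$. For each occupied cell $C$, let $z_C$ be its first sample point. Let $D'$ put the empirical mass of $C$ on $z_C$, and define
$$\Delta=\sum_CD'(z_C)\,\mathbb E_{x\sim D(\cdot\mid C)}|f^\star(x)-f^\star(z_C)|.$$
Given the cell counts, $z_C$ has law $D(\cdot\mid C)$. Comparing $f^\star$ with its nearest member of the cover gives $\mathbb E\Delta\le3\zeta$.

Run the algorithm on $D'$. Answer each query at $z_C$ with the label of the next stream point in $C$. By the density bound, this run can be coupled with a run on true labels at the points $z_C$ so that they differ with probability at most $m\Gamma\Delta$.

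Extend the output to be constant on cells. The pointwise excess is bounded and $2$-Lipschitz in $f^\star(x)$. So the excess error under $D$ exceeds that under $D'$ by at most $2\Delta+O(\zeta)$. For small enough $\zeta$, we obtain accuracy $2\varepsilon$ and failure probability $2\delta$ with the same $m$ labels. Halving $\varepsilon$ and $\delta$ finishes the proof. ∎

**Proof of Corollary 1.** Take $\gamma=\tau/2$. Every $(a,0)$-pattern is a $(\gamma+\tau/4,\tau/4)$-pattern, so $\mathcal F$ is regular. Every ladder with $a\le\tau$ is a chain, so the doubly logarithmic rate does not occur.

Since $2|f^\star|\le4(|f^\star|-\gamma)$, replacing $\bot$ by $+1$ multiplies the excess error by at most four. The standard label complexity therefore lies between $\Lambda(\varepsilon)$ and $\Lambda(\varepsilon/4)$. ∎

**Proof of Corollary 2.** Suppose $\kappa<\gamma/2$, and choose $a\in(2\kappa,\gamma)$. The functions of an $(a,0)$-ladder in $\mathcal F_\kappa$ are pairwise more than $a$ apart in the uniform norm. Their approximants in $\mathcal F$ are pairwise more than $a-2\kappa$ apart. Total boundedness limits their number, and Theorem 3 applies.

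Suppose $\kappa>\gamma/2$. For small $\beta>0$, the class $\mathcal F_\kappa$ realizes every assignment of the values $\gamma+2\beta$ and $-2\beta$ on the infinite set where $f=\gamma/2$. So it contains cubes strongly. ∎
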